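\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\uo}{^{(1)}}
\newcommand{\ut}{^{(2)}}
\newcommand{\uk}{^{(k)}}

\title{The Sharp Rate of Linear Mode Connectivity Modulo Permutation\\ in Teacher-Student Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zhan} showed that, for a two-layer ReLU student of width $m$ and a teacher of width $M$ in dimension $d$, two uniformly distributed global minima can be aligned by a permutation so that the loss barrier between them is $O(m^{-1/2})$. We prove that the true rate is $\Theta(m^{-2})$. More generally, $K$ independent minima can be permuted, each without reference to the others, so that the largest loss on their convex hull has expectation of order
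\[
\frac{M^2}{d\,m^2}\min\{m-M,\ M+\log K\}^2 .
\]
A matching lower bound holds even if every pair may use its own optimal permutation, and the constants are absolute. For fixed $M$ we also find the limit law of the rescaled optimal barrier. Finally, we remove the uniform distribution assumption in two steps. With multinomial neuron counts and arbitrary neuron norms, the sharp rate is $m^{-1}$. For networks drawn from the equilibrium of norm-constrained Langevin training at a suitable temperature, the loss on the aligned hull is $O(m^{-2/3}\log^2m)$, with no hypothesis on the solutions.
\end{abstract}

\section{Introduction}

Independently trained neural networks can usually be joined by a curve of low loss \citep{draxler,garipov}, while the segment between them crosses a barrier \citep{frankle}. \citet{entezari} conjectured that this barrier is caused by the ordering of the hidden neurons, and that typical solutions lie in a single basin once their neurons are suitably permuted. This property, called linear mode connectivity (LMC) modulo permutation, underlies several methods of model merging \citep{ainsworth}. A basic quantitative question is how fast the barrier vanishes as the width grows.

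\citet{zhan} studied this question for a two-layer ReLU student with $m$ neurons and an orthonormal teacher with $M$ neurons. Their main theorem bounds the barrier between two random global minima by $O(m^{-1/2})$, with an exponent independent of the input dimension $d$. To our knowledge this is still the best bound for the model, and no lower bound is known. It concerns one pair of solutions. It also assumes that the solutions are uniformly distributed, and its proof makes the further approximation that the matched neurons carry the same total norm for every teacher neuron.

\paragraph*{Our contribution.}
We determine the barrier in this model and then relax the assumption on the solutions.
\begin{itemize}
\item First, we prove that the expected barrier under the best permutation is $\Theta(M^4/(dm^2))$ for all $m\ge 2M$, and $\Theta((m-M)^2/d)$ for $M\le m\le 2M$. This is the case $K=2$ of a sharp result for $K$ solutions and their whole convex hull (Theorem~\ref{thm:main}). For a fixed teacher, $K$ solutions share a convex basin of vanishing expected height \textbf{if and only if} $\log K=o(m)$.
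\item Second, we identify the limit law of $m^2$ times the optimal barrier for each fixed $M$, and evaluate it in closed form for $M=2$ (Theorem~\ref{thm:limit}).
\item Third, we give a deterministic bound for arbitrary networks, which need not be minima (Theorem~\ref{thm:any}). It yields the sharp rate $m^{-1}$ when only the neuron counts are modeled (Theorem~\ref{thm:weights}), and the rate $O(m^{-2/3}\log^2m)$ for the equilibrium of Langevin training (Theorem~\ref{thm:gibbs}).
\end{itemize}

\subsection{Related Works}

\paragraph*{Mode connectivity.}
Nonlinear paths of low loss were constructed by \citet{freeman} and \citet{kuditipudi}, and more recently by \citet{baturin}, whose exponents depend on the dimension. For the model considered here, \citet{lin} described the global minima, characterized the segments of zero loss, and proved piecewise linear and star-shaped connectivity.

\paragraph*{Permutation invariance for LMC.}
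\citet{ferbach} used optimal transport to prove LMC for mean-field networks trained for a fixed time and for networks with independent neurons. Their rates depend on the dimension of the neuron distribution. \citet{sharma} distinguished pairwise connectivity from the strong form, in which one permutation per network serves all pairs. Our upper bounds are for the strong form and our lower bounds are for the pairwise form. The idea of matching the largest neurons first is due to \citet{zhan}.

\paragraph*{Teacher-student and mean-field analysis.}
Grouping student neurons around the nearest teacher neuron and linearizing each group is a device from local convergence theory \citep{zhou,xu}. Our Lemma~\ref{lem:stable} is a version, for the present model, of the clustering estimates in those papers. For Langevin training we use the known comparison between the finite-width Gibbs measure and its mean-field limit \citep{nws,chen,nitanda}. We add a sharper estimate of the normalizing constant, which exploits the teacher.

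\section{Preliminaries}

\noindent\textbf{Notation.} We write $[m]=\{1,\dots,m\}$, $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. For functions of the input $x$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathcal N(0,I_d))$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout,
\[
2\le M\le d,\qquad m\ge M,\qquad K\ge2,\qquad n=m/M,\qquad r=m-M .
\]

\noindent\textbf{Model setup.} Let $\sigma(z)=\max(z,0)$. A student is a matrix $W\in\RR^{m\times d}$ with rows $w_i$, and it computes $f_W(x)=\sum_i\sigma(w_i\cdot x)$.

\begin{assumption}\label{as:teacher}
The teacher is $f^*(x)=\sum_{j=1}^M\sigma(x_j)$, and inputs are uniform on the unit sphere.
\end{assumption}

This assumption is in force unless stated otherwise. By homogeneity, the mean squared error is $L(W)=\|f_W-f^*\|^2/d$. The factor $1/d$ in our bounds is thus only the scale of the loss. Let $\cM=\{W:L(W)=0\}$.

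\begin{lemma}[\citealp{lin}; see \citealp{zhan}, Lemma 2]
$W\in\cM$ if and only if each row is a nonnegative multiple of one of $e_1,\dots,e_M$ and each of the first $M$ columns sums to $1$.
\end{lemma}

The \textbf{weight} of a neuron $w\in\RR^d$ is $|w|$. Its \textbf{type} $j(w)$ is the smallest $j\in[M]$ that maximizes $|w\cdot e_j|$. Let $N_j(W)$ be the number of rows of type $j$, and let $N(W)$ be the vector of these counts. The following is the uniform distribution assumption of \citet{zhan}.

\begin{assumption}\label{as:unif}
The solutions $W\uo,\dots,W^{(K)}\in\cM$ are independent. In each of them, $(N_j-1)_{j\in[M]}$ is multinomial with $r$ trials and equal probabilities. Given the counts, the weight vectors of the $M$ types are independent and uniform on their simplices.
\end{assumption}

The barrier and the optimal barrier are
\begin{align*}
B(W,W')&=\max_{\lambda\in[0,1]}\big\{L(\lambda W+(1-\lambda)W')-\lambda L(W)-(1-\lambda)L(W')\big\},\\
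B^*(W,W')&=\min_\pi B(W,\pi W'),
\end{align*}
where $\pi$ ranges over permutations of the rows.

\section{Overflow Analysis}\label{sec:overflow}

This section gives two deterministic estimates, one in each direction. For the upper bound we align every network with a fixed template.

\begin{definition}
A \textbf{template} is a partition of $[m]$ into blocks $I_1,\dots,I_M$, of sizes $q_1,\dots,q_M$. It is \textbf{balanced} if every $q_j$ equals $\lfloor n\rfloor$ or $\lceil n\rceil$. The \textbf{sorted} network $\widehat W$ is obtained from $W$ in two steps.
\begin{enumerate}
\item For each $j$, place the $\min(N_j,q_j)$ heaviest neurons of type $j$ in rows of $I_j$.
\item Place the remaining neurons, called the \textbf{overflow}, in the remaining rows.
\end{enumerate}
The choices left open may be made by any rule. We denote by $D(W)=\sum_j(N_j-q_j)_+$ the number of overflow neurons and by $V(W)$ their total weight.
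\end{definition}

\begin{lemma}\label{lem:upper}
Let $v_j(W)$ be the sum of the rows of type $j$. For any template, any networks $W\uo,\dots,W^{(K)}$ and any $W$ in the convex hull of $\widehat W\uo,\dots,\widehat W^{(K)}$,
\[
L(W)\le\max_kL(W\uk)+\frac1d\max_k\Big(V(W\uk)+\sum_j|v_j(W\uk)-e_j|\Big)^2 .
\]
In particular, $L(W)\le\max_kV(W\uk)^2/d$ if all $W\uk\in\cM$.
\end{lemma}

The loss is therefore quadratic in the unmatched weight, whereas the estimate of \citet{zhan} is linear in it.

For the lower bound, put
\[
h(y,z)=\sigma(y)+\sigma(z)-\sigma(y+z)=\min(|y|,|z|)\,\one\{yz<0\}.
\]
Let $W,W'\in\cM$ have nonzero rows $a_ie_{j_i}$ and $b_ie_{k_i}$. Call row $i$ \textbf{mismatched} if $j_i\neq k_i$. Since $f^*=\lambda f_W+(1-\lambda)f_{W'}$,
\begin{equation}\label{eq:residual}
f^*(x)-f_{\lambda W+(1-\lambda)W'}(x)=\sum_{i\text{ mismatched}}h\big(\lambda a_ix_{j_i},(1-\lambda)b_ix_{k_i}\big).
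\end{equation}
All terms are nonnegative, so no permutation can profit from cancellation.

\begin{lemma}\label{lem:lower}
Let $W,W'\in\cM$ have no zero rows, and let $G(t)$ be the number of their $2m$ neurons with weight at most $t$. If $p$ rows are mismatched, then
\[
\sqrt{d\,B(W,W')}\ge\frac19\int_0^\infty(p-G(t))_+\,dt .
\]
The same bound holds for $B^*(W,W')$ with $p$ replaced by $\Delta=\frac12|N(W)-N(W')|_1$.
\end{lemma}

Here $m-\Delta$ is the overlap studied by \citet{zhan}. Both lemmas are proved in Appendix~\ref{app:det}.

\section{Barrier Calculation}

From now on, fix a balanced template. Given $K$ networks, define
\[
P_K=\max_{k,l}B^*(W\uk,W^{(l)}),\qquad
H_K=\max\big\{L(W):W\in\operatorname{conv}(\widehat W\uo,\dots,\widehat W^{(K)})\big\}.
\]
In $P_K$, each pair uses its own best permutation. In $H_K$, each network is permuted once and all convex combinations count. Clearly $P_K\le H_K$. Our main theorem says that the two have the same order.

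\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:unif},
\[
c\,\frac{M^2}{dm^2}\min\{m-M,M+\log K\}^2\le\EE P_K\le\EE H_K\le C\,\frac{M^2}{dm^2}\min\{m-M,M+\log K\}^2 .
\]
For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
H_K\le\frac{256\,M^2\,(M+\log(K/\delta))^2}{d\,m^2}.
\end{equation}
Moreover, the permutation given by Algorithm 1 of \citet{zhan} has expected barrier at most $128M^4/(dm^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The exponent arises as follows. A type exceeds its block by about $\sqrt n$ neurons, and its $p$-th lightest neuron has weight about $p/n^2$. Each type thus contributes about $1/n$ to the overflow weight, and the loss is about $(M/n)^2/d$.

\paragraph*{The peak.}
For $K=2$, the expected optimal barrier is of order $(m-M)^2/d$ up to $m=2M$ and of order $M^4/(dm^2)$ afterwards. The rise and fall that \citet{zhan} derived for the overlap and observed in simulations therefore holds for the barrier itself. The peak has height of order $M^2/d$ and occurs where $m-M$ is of order $M$. Our constants do not locate it more precisely.

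\paragraph*{General teachers and inputs.}
Consider any teacher $\sum_j\sigma(w_j^*\cdot x)$ and any input law with $\EE(w_j^*\cdot x)^2\le s^2$ for all $j$. Let the students have rows $aw_j^*$, with types $j$ and weights $a$ distributed as in Assumption~\ref{as:unif}. For these minima, the proofs of Lemmas~\ref{lem:upper} and~\ref{lem:lower} apply with $w_j^*\cdot x$ in place of $x_j$. Hence Theorem~\ref{thm:main} holds with $1/d$ replaced by $s^2$ in the upper bounds, and by $(\min_{j\ne k}\EE h(w_j^*\cdot x,w_k^*\cdot x))^2$ in the lower bound.

\paragraph*{The limit law.}
For fixed $M$, the leading term is the value of a transport problem. Let $z\in\RR^M$ satisfy $\sum_jz_j=0$. A \textbf{plan} for $z$ is a family $\gamma=(\gamma_{jk})_{j\neq k}$ of compactly supported measures on $[0,\infty)^2$ such that, for each $j$:
\begin{itemize}
\item the first marginal of $\sum_k\gamma_{jk}$ and the second marginal of $\sum_k\gamma_{kj}$ have densities at most $1$;
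\item the mass of $\sum_k\gamma_{jk}$ minus the mass of $\sum_k\gamma_{kj}$ equals $z_j$.
\end{itemize}
Define
\[
J(\gamma)=\max_{\lambda\in[0,1]}\Big\|\sum_{j\ne k}\int h\big(\lambda sx_j,(1-\lambda)tx_k\big)\,d\gamma_{jk}(s,t)\Big\|,\qquad
\Phi_M(z)=\inf_{\gamma\text{ plan for }z}J(\gamma).
\]

\begin{theorem}\label{thm:limit}
Fix $M$ and let $\zeta\sim\mathcal N\big(0,2(I_M-\one\one^{\sf T}/M)\big)$. Under Assumption~\ref{as:unif}, as $m\to\infty$,
\[
d\,m^2B^*(W\uo,W\ut)\longrightarrow M^2\,\Phi_M(\zeta)^2
\]
in distribution and with convergence of all moments. The limit is almost surely positive. For $M=2$ it has the law of $\frac{4-\pi}{16\pi}g^4$ with $g\sim\mathcal N(0,1)$, so that $\EE B^*\sim\frac{3(4-\pi)}{16\pi\,dm^2}$.
\end{theorem}

The proof is in Appendix~\ref{app:limit}.

\section{Non-uniform Solutions}

Assumption~\ref{as:unif} is a model for the outcome of training. Some information about that outcome is necessary. Indeed, for $M=2$, counts $(1,m-1)$ and $(m-1,1)$, and equal weights within types, Lemma~\ref{lem:lower} gives $\sqrt{dB^*}\ge\frac{m-2}{9(m-1)}$, which does not vanish. The next result shows that small loss and nearly balanced counts are enough.

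\begin{theorem}\label{thm:any}
For arbitrary $W\uo,\dots,W^{(K)}\in\RR^{m\times d}$,
\[
H_K\le CM^3\max_kL(W\uk)+\frac{2M^2}{dm^2}\max_kD(W\uk)^2 .
\]
\end{theorem}

\citet{zhan} report that the uniform law on the simplex is sensitive to the training parameters in their experiments. That part of the assumption can be dropped.

\begin{theorem}\label{thm:weights}
Let $W\uo,\dots,W^{(K)}\in\cM$ have counts as in Assumption~\ref{as:unif} and arbitrary weights. Then
\[
\EE H_K\le C\,\frac{M^2(M+\log K)}{dm}.
\]
If the weights within each type are equal and $m\ge2M+\log K$, then $\EE P_K\ge cM^2(M+\log K)/(dm)$.
\end{theorem}

Finally, we replace the whole assumption by a training procedure. Fix $R\ge2M$ and consider the Langevin dynamics $dW_t=-\nabla L(W_t)\,dt+\sqrt{2/\beta}\,d\mathsf B_t$, with $\mathsf B$ a Brownian motion, reflected at the boundary of the max-norm constraint $\max_i|w_i|\le R/m$. Its equilibrium is
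\[
\Pi_\beta(dW)\propto e^{-\beta L(W)}\,\one\{\max_i|w_i|\le R/m\}\,dW .
\]

\begin{theorem}\label{thm:gibbs}
Let $m\ge d$ and $\beta=d^{4/3}m^{5/3}$, and let each of $W\uo,\dots,W^{(K)}$ have law $\Pi_\beta$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
H_K\le\frac{CR^7}{d}\left[\Big(\frac dm\Big)^{2/3}\log^2(Rm)+\frac{\log(2K/\delta)}{m}\right].
\]
\end{theorem}

Since $H_K$ includes the endpoints, the theorem bounds both the loss of the trained networks and the barriers between them. The three theorems are proved in Appendices~\ref{app:any}--\ref{app:gibbs}.

\section{Conclusion and Discussion}

For uniformly distributed minima of the two-layer teacher-student model, we determined the barrier modulo permutation up to absolute constants in all of $m$, $M$, $d$ and $K$. It decays as $m^{-2}$, and sorting each network separately attains the optimal order. The decay remains faster than $m^{-1/2}$ for arbitrary weights and for the equilibrium of Langevin training.

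Two questions remain. Theorem~\ref{thm:gibbs} does not bound the time needed to reach equilibrium, and we do not know whether its exponent $2/3$ is optimal. For noiseless gradient descent, Theorem~\ref{thm:any} reduces LMC to small final loss and nearly balanced counts, but we have not proved these two properties.

\appendix
\section{Proofs}

\subsection{The Proof of Lemmas \ref{lem:upper} and \ref{lem:lower}}\label{app:det}

\paragraph*{Lemma~\ref{lem:upper}.}
Define
\[
\ell_W(x)=\sum_j\one\{x_j>0\}\sum_{i\in I_j}w_i\cdot x .
\]
This is linear in $W$, and $\ell_W\le f_W$ because $\sigma(z)\ge0$ and $\sigma(z)\ge z$. Also, $f_W(x)$ is convex in $W$. For a convex combination $W=\sum_k\lambda_k\widehat W\uk$ we thus have, pointwise,
\[
\sum_k\lambda_k(\ell_{\widehat W\uk}-f^*)\le f_W-f^*\le\sum_k\lambda_k(f_{W\uk}-f^*).
\]
Since $a\le y\le b$ implies $y^2\le a^2+b^2$, it follows that
\[
\|f_W-f^*\|^2\le\max_k\|f_{W\uk}-f^*\|^2+\max_k\|\ell_{\widehat W\uk}-f^*\|^2 .
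\]
Now let $\widehat W$ be a sorted network with rows $w_i$, and let $b(i)$ be the block containing $i$. Then
\[
\ell_{\widehat W}(x)-f^*(x)=\sum_j\one\{x_j>0\}(v_j-e_j)\cdot x+\sum_{i\text{ overflow}}\big(\one\{x_{b(i)}>0\}-\one\{x_{j(w_i)}>0\}\big)\,w_i\cdot x .
\]
By the triangle inequality, its norm is at most $\sum_j|v_j-e_j|+V$. On $\cM$ we have $v_j=e_j$. \qed

\paragraph*{Lemma~\ref{lem:lower}.}
For $a,b\ge0$ we have $h(ay,bz)\ge\min(a,b)h(y,z)$. For Gaussian $x$ and $j\neq k$, we have $\EE h(x_j,x_k)=(2-\sqrt2)/\sqrt{2\pi}>2/9$. Take $\lambda=1/2$ in \eqref{eq:residual} and bound the norm from below by the mean:
\[
\sqrt{dB}\ge\frac19\sum_{i\text{ mismatched}}\min(a_i,b_i)=\frac19\int_0^\infty\#\{i\text{ mismatched}:\min(a_i,b_i)>t\}\,dt .
\]
The integrand is at least $(p-G(t))_+$. Under any permutation, at most $\sum_j\min(N_j(W),N_j(W'))=m-\Delta$ rows are matched, and $G$ is unchanged. \qed

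\subsection{The Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph*{The lightest neurons.}
Let $a_{(1)}\le\dots\le a_{(N)}$ be the ordered coordinates of a uniform point of the simplex, with $a_{(0)}=0$. The variables $b_i=(N-i+1)(a_{(i)}-a_{(i-1)})$ define a linear bijection from the ordered simplex onto the simplex, so $(b_i)$ is again uniform. This gives the representation of \citet{renyi},
\begin{equation}\label{eq:renyi}
a_{(p)}=\sum_{i\le p}\frac{b_i}{N-i+1}.
\end{equation}
For $1\le D<N$, the sum $S$ of the $D$ smallest coordinates therefore satisfies
\[
S=\sum_{i\le D}\frac{D-i+1}{N-i+1}\,b_i\le\frac DN\sum_{i\le D}b_i .
\]
The last sum has law $\mathrm{Beta}(D,N-D)$, so $\EE S^p\le(D/N^2)^pD(D+1)\cdots(D+p-1)$ for integers $p\ge1$. Consequently
\begin{equation}\label{eq:small}
\EE S^2\le2(D/N)^4,\qquad \EE e^{sS}\le(1-sD/N^2)^{-D}\le e^{2sD^2/N^2}\quad(0\le s\le N/2).
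\end{equation}
These bounds are trivial for $D=0$.

\paragraph*{Upper bound.}
Consider one solution. Put $D_j=(N_j-q_j)_+$, $Y_j=(N_j-n)_+$ and $Z_j=Y_j^2/(n+Y_j)$. If $D_j>0$, then $N_j>n$ and $D_j\le Y_j+1$, so $D_j^2/N_j\le2Z_j+2$. By \eqref{eq:small} with $s=n/16$,
\[
\EE\big[e^{nV/16}\mid N\big]\le\prod_je^{D_j^2/(8N_j)}\le\prod_je^{(Z_j+1)/4}.
\]
The count $N_j$ has mean $n$ and variance at most $n$. Bernstein's inequality gives $\PP(Y_j\ge y)\le e^{-y^2/(2(n+y))}$, hence $\PP(Z_j\ge z)\le e^{-z/2}$ and $\EE e^{Z_j/4}\le2$.

Multinomial coordinates are negatively associated, so $\EE\prod_j\varphi_j(N_j)\le\prod_j\EE\varphi_j(N_j)$ for nonnegative nondecreasing functions $\varphi_j$ \citep{jdp}. As $Z_j$ is nondecreasing in $N_j$,
\[
\EE e^{nV/16}\le(2e^{1/4})^M\le e^M .
\]
Thus $\PP(V>16(M+t)/n)\le e^{-t}$. A union bound and Lemma~\ref{lem:upper} give \eqref{eq:tail}, and integrating this tail gives $\EE H_K\le C(M+\log K)^2/(dn^2)$.

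There are at most $r$ overflow neurons, since $q_j\ge1$. Each has weight at most $1$, and the total weight is $M$. Hence $V\le\min(r,M)\le2r/n$, so that $H_K\le4r^2/(dn^2)$. This completes the upper bound.

\paragraph*{The algorithm of \citet{zhan}.}
That algorithm sorts $W\ut$ into the template formed by the types of the rows of $W\uo$. For this template, $W\uo$ is already sorted and has no overflow. Let $N,N'$ be the counts of one type in $W\ut,W\uo$. Treating the cases $N\ge n$ and $N<n$ separately, we find
\[
\frac{(N-N')_+}{N}\le\frac{|N-n|+|N'-n|}{n}.
\]
Since $\EE(N-n)^4\le n+3n^2\le4n^2$, the first bound in \eqref{eq:small} shows that the overflow weight of this type has second moment at most $128/n^2$. So $\EE V(W\ut)^2\le128M^2/n^2$, and Lemma~\ref{lem:upper} gives the claim.

\paragraph*{Choosing a pair with small overlap.}
For the lower bound we may assume $r\ge1$. Put
\[
U_k=\sum_{j\le\lfloor M/2\rfloor}\big(N_j(W\uk)-1\big),\qquad U=(U_1,\dots,U_K).
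\]
The $U_k$ are independent $\mathrm{Bin}(r,p)$ variables with $p\in[1/3,1/2]$. Given $U$, every $N_j(W\uk)-1$ is binomial with mean at most $3r/M$. We claim that a pair of solutions can be chosen as a function of $U$ so that
\begin{equation}\label{eq:pair}
\EE\Delta\ge c\sqrt{r\min(r,M+\log K)} .
\end{equation}

First take the pair $(1,2)$. The variable $Y=N_1(W\uo)-N_1(W\ut)$ is a sum of $r$ independent symmetric variables with values in $\{0,\pm1\}$. Its variance $v$ is at least $r/M$, and $\EE Y^4\le v+3v^2$. By H\"older's inequality, $\EE|Y|\ge v^{3/2}/(\EE Y^4)^{1/2}\ge\frac12\min(v,\sqrt v)$. Therefore
\[
\EE\Delta=\frac M2\,\EE|Y|\ge\frac14\sqrt{r\min(r,M)} .
\]
This proves \eqref{eq:pair} if $b:=\min(r,\log K)$ is less than $17$.

Suppose $b\ge17$. Let $X_k=U_k-rp$ and $\psi(\theta)=\log\EE e^{\theta X_k}$. Then $\psi''(\theta)=rp_\theta(1-p_\theta)$, where $p_\theta=pe^\theta/(1-p+pe^\theta)$ lies in $[1/3,3/4]$ for $\theta\in[0,1]$. Hence $\psi(\theta)\ge r\theta^2/12$ on $[0,1]$, and $\psi(\theta)\le r\theta^2/8$ everywhere. Take $\theta=\sqrt{b/r}$. Since $b/12-\log2\ge b/24$, the Paley--Zygmund inequality gives
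\[
\PP\big(X_k\ge\sqrt{rb}/24\big)\ge\PP\big(e^{\theta X_k}\ge\tfrac12e^{\psi(\theta)}\big)\ge\tfrac14e^{-\psi(2\theta)}\ge\tfrac14e^{-b/2}\ge\frac1{K-1}.
\]
So $\max_{k\ge2}X_k\ge\sqrt{rb}/24$ with probability at least $1/2$. Choose the solutions with the largest and the smallest $U_k$. For this pair $\Delta\ge(\max_{k\ge2}X_k-X_1)_+$, and Jensen's inequality in $X_1$ gives $\EE\Delta\ge\sqrt{rb}/48$. Because $\min(r,M+\log K)\le\min(r,M)+b$, one of the two choices satisfies \eqref{eq:pair}.

\paragraph*{Lower bound.}
Use the pair from \eqref{eq:pair}. By Lemma~\ref{lem:lower} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\sqrt{d\,\EE P_K}\ge\frac19\int_0^\infty\big(\EE\Delta-\EE G(t)\big)_+\,dt .
\end{equation}
For $t<1$, a weight in a type of size $N$ is at most $t$ with probability $1-(1-t)^{N-1}\le(N-1)t$. For each of the $2M$ counts of the pair,
\[
\EE[N(N-1)\mid U]\le(3r/M)^2+6r/M\le9rn/M .
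\]
Thus $\EE G(t)\le18rnt$ for $t<1$. Integrate in \eqref{eq:jensen} up to $t=\EE\Delta/(18rn)$, which is less than $1$ because $\Delta\le r$. We obtain
\[
\sqrt{d\,\EE P_K}\ge\frac{(\EE\Delta)^2}{324\,rn}\ge\frac cn\min(r,M+\log K),
\]
as required. \qed

\subsection{The Proof of Theorem \ref{thm:limit}}\label{app:limit}

For $z\ne0$, a plan is obtained by giving $\gamma_{jk}$ density $2/|z|_1$ on $[0,z_j]\times[0,-z_k]$ whenever $z_j>0>z_k$. So $\Phi_M$ is finite. Every plan for $z\ne0$ has positive mass and gives no mass to the axes. More precisely, its mass is at least $|z|_1/2$, of which at most $2My$ lies in $\{\min(s,t)\le y\}$. The proof of Lemma~\ref{lem:lower} then gives $\Phi_M(z)\ge c|z|_1^2/M>0$.

Let $N,N'$ be the two count vectors. By the multinomial central limit theorem, $z^{(m)}=(N-N')/\sqrt n$ converges in law to $\zeta$. By Skorokhod's representation theorem and conditioning, it suffices to treat deterministic counts with $N_j/n\to1$, $N'_j/n\to1$ and $z^{(m)}\to z$, and to show that
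\begin{equation}\label{eq:goal}
n\sqrt{dB^*}\to\Phi_M(z)\quad\text{in probability.}
\end{equation}
Convergence of moments then follows from \eqref{eq:tail}.

\paragraph*{Rescaling.}
Assign to the $p$-th lightest neuron of each type the \emph{position} $p/\sqrt n$. In \eqref{eq:renyi}, write the $b_i$ as independent exponential variables divided by their sum. The law of large numbers gives, for each fixed $A$,
\[
\max_{p\le A\sqrt n}\big|n^{3/2}a_{(p)}-p/\sqrt n\big|\to0\quad\text{in probability.}
\]
Given a permutation, let $\hat\gamma_{jk}$ put mass $n^{-1/2}$ at the pair of positions of each mismatched row with types $(j,k)$. If $\hat\gamma$ is supported in $[0,A]^2$, its total mass is at most $MA$. The function $h$ is positively homogeneous and $1$-Lipschitz in each argument. Hence \eqref{eq:residual} gives
\begin{equation}\label{eq:approx}
n\sqrt{dB}=J(\hat\gamma)+o_P(1),
\end{equation}
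uniformly over permutations with $\hat\gamma$ supported in $[0,A]^2$.

\paragraph*{Upper bound in \eqref{eq:goal}.}
Fix a plan $\gamma$ for $z$ supported in $[0,A)^2$, and fix $\eta\in(0,1)$. Partition $[0,A)$ into finitely many intervals of positive length at most $\eta$. For all $j\ne k$ and all intervals $I,I'$, form $\lfloor(1-\eta)\sqrt n\,\gamma_{jk}(I\times I')\rfloor$ pairs with types $(j,k)$ and positions in $I\times I'$. By the marginal constraints, for large $m$ this can be done without using any neuron twice.

The count vectors of the unused neurons now differ by $\sqrt n(\eta z+o(1))$. Take the surplus neurons from positions in $[A,A+|z|+1]$ and pair them arbitrarily. Match all other neurons within their types. The resulting $\hat\gamma$ arises from $\gamma$ by moving mass a distance $O(\eta)$ and by adding or deleting mass $O(\eta)+o(1)$ in a bounded set. So $J(\hat\gamma)\le J(\gamma)+O(\eta)+o(1)$, with constants depending on $\gamma$ and $M$. Apply \eqref{eq:approx}, let $\eta\to0$, and take the infimum over $\gamma$.

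\paragraph*{Lower bound in \eqref{eq:goal}.}
Take an optimal permutation, with $p$ mismatched rows. Exchanging a mismatched neuron with a lighter matched neuron of the same type and network does not increase \eqref{eq:residual} at any point. We may therefore assume that the mismatched neurons are the lightest of their types, so that their positions are at most $p/\sqrt n$.

With $t=n^{-3/2}$, Lemma~\ref{lem:lower} gives $p\le G(t)+9\sqrt{dB^*}/t$. Here $\EE G(t)\le t\sum_j(N_j^2+N_j'^2)=O(\sqrt n)$, and $\sqrt{dB^*}=O_P(1/n)$ by the upper bound. Thus $p=O_P(\sqrt n)$. For large fixed $A$, the measure $\hat\gamma$ is then supported in $[0,A]^2$ with probability arbitrarily close to $1$.

On this event, spread each atom uniformly over the square of side $n^{-1/2}$ whose upper right corner it is. This produces a plan for $z^{(m)}$. For large $m$, adding uniform measures on $[A,A+1]^2$ of total mass $\frac12|z-z^{(m)}|_1$ turns it into a plan for $z$. Both steps change $J$ by $o(1)$. Hence $J(\hat\gamma)\ge\Phi_M(z)-o(1)$, and \eqref{eq:approx} completes the proof of \eqref{eq:goal}.

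\paragraph*{The case $M=2$.}
By symmetry, let $z=(a,-a)$ with $a>0$. In any plan, $\gamma_{12}$ has mass at least $a$. Put $u=\lambda|x_1|$ and $v=(1-\lambda)|x_2|$. For $u,v>0$,
\[
\int\min(us,vt)\,d\gamma_{12}\ge\int_0^\infty\Big(a-\frac yu-\frac yv\Big)_+dy=\frac{a^2}2\,\frac{uv}{u+v}.
\]
Equality holds for all $x$ and $\lambda$ when $\gamma_{12}$ is uniform of mass $a$ on the segment $s+t=a$, and then we can take $\gamma_{21}=0$. Therefore
\[
\Phi_2(z)^2=\frac{a^4}4\max_\lambda F(\lambda),\qquad F(\lambda)=\frac12\,\EE\Big(\frac{uv}{u+v}\Big)^2 .
\]
Write $\lambda=(1+l)/2$ and $(|x_1|,|x_2|)=\varrho\,(1+y,1-y)/\sqrt{2(1+y^2)}$. Then $\EE\varrho^2=2$, and $y$ is independent of $\varrho$ with density $2/(\pi(1+y^2))$ on $[-1,1]$. With $\omega(y)=(1-y^2)^2/(1+y^2)^2$ and $|l|<1$,
\[
F(\lambda)=\frac{(1-l^2)^2}{16\pi}\int_{-1}^1\frac{\omega(y)\,dy}{(1+ly)^2}=\frac{(1-l^2)^2}{8\pi}\sum_{k\ge0}l^{2k}\,(2k+1)\int_0^1y^{2k}\omega(y)\,dy .
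\]
Since $\omega$ decreases on $[0,1]$, we have $(2k+1)\int_0^1y^{2k}\omega\le\int_0^1\omega=2-\pi/2$. So $F(\lambda)\le(1-l^2)F(1/2)$, and $F(1/2)=(4-\pi)/(16\pi)$. Finally, $\zeta_1\sim\mathcal N(0,1)$ when $M=2$. \qed

\subsection{The Proof of Theorem \ref{thm:any}}\label{app:any}

For a finite measure $\mu$ on $\RR^d$ with bounded support, put $f_\mu(x)=\int\sigma(w\cdot x)\,d\mu(w)$. For a function $\varphi$ of a unit vector $u$, put $\cI[\varphi]=\int_{w\neq0}|w|\,\varphi(w/|w|)\,d\mu(w)$. Let $\chi_j=\one\{j(u)=j\}$.

\begin{lemma}\label{lem:stable}
Let $\varepsilon=\|f_\mu-f^*\|$. Each of the three quantities
\[
\cI\big[|u-e_{j(u)}|^2\big],\qquad\sum_{j\le M}\big|\cI[\chi_ju]-e_j\big|,\qquad\sum_{j\le M}\big|\cI[\chi_j]-1\big|
\]
is at most $CM^{3/2}\varepsilon$.
\end{lemma}

\begin{proof}
For unit vectors $u,u'$ with $t=u\cdot u'$, the formula of \citet{cho} is
\[
\EE\,\sigma(u\cdot x)\sigma(u'\cdot x)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t}{2\pi}=\frac1{2\pi}\Big(1+\frac\pi2t+\frac{t^2}2+\frac{t^4}{24}+\cdots\Big),
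\]
where $x$ is Gaussian. All coefficients $c_k$ of this series are nonnegative. Hence $\varepsilon^2=\sum_kc_k|A_k|^2$, where $A_k=\cI[u^{\otimes k}]-\sum_{j\le M}e_j^{\otimes k}$ and $|A_k|$ is the Frobenius norm. In particular $|A_0|,|A_1|,|A_4|\le C\varepsilon$.

Put $\rho=1-u_{j(u)}^2$. Since $\sum_{j\le M}u_j^4\le u_{j(u)}^2$,
\begin{equation}\label{eq:rho}
\cI[\rho]\le A_0-\sum_{j\le M}(A_4)_{jjjj}\le C\sqrt M\varepsilon .
\end{equation}
Let $\chi_-=\one\{u_{j(u)}<0\}$ and $s=1-2\chi_-$. We have $\sum_{j\le M}|u_j^3-s\chi_j|\le(1-|u_{j(u)}|^3)+\rho\le3\rho$. We also have $\sum_{j\le M}|\cI[u_j^3u]-e_j|\le\sqrt M|A_4|$. Together with \eqref{eq:rho}, these give
\begin{equation}\label{eq:signed}
\sum_{j\le M}\big|\cI[s\chi_ju]-e_j\big|\le C\sqrt M\varepsilon .
\end{equation}
Since $2\cI[\chi_-u]=A_1-\sum_j(\cI[s\chi_ju]-e_j)$, it follows that $|\cI[\chi_-u]|\le C\sqrt M\varepsilon$. When $\chi_-=1$,
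\[
-\sum_{j\le M}u_j\ge(1-\rho)-\sqrt{M\rho}\ge\tfrac12-M\rho .
\]
Therefore $\frac12\cI[\chi_-]\le M\cI[\rho]+\sqrt M|\cI[\chi_-u]|\le CM^{3/2}\varepsilon$.

The first claim now follows from $|u-e_{j(u)}|^2\le2\rho+4\chi_-$, and the second from \eqref{eq:signed}. The third follows from the first two and the identity $\cI[\chi_j]-1=(\cI[\chi_ju]-e_j)\cdot e_j+\frac12\cI[\chi_j|u-e_j|^2]$.
\end{proof}

For a network $W$, apply the lemma to $\mu=\sum_i\delta_{w_i}$. Then $\varepsilon^2=dL(W)$, $\cI[\chi_ju]=v_j(W)$, and $\cI[\chi_j]$ is the total weight of type $j$. The overflow consists of the lightest neurons of each type, and $N_j>q_j$ implies $N_j>n$. Hence
\[
V(W)\le\sum_{j:N_j>q_j}\cI[\chi_j]\,\frac{N_j-q_j}{N_j}\le\sum_j\big|\cI[\chi_j]-1\big|+\frac{D(W)}n .
\]
So $V(W)+\sum_j|v_j(W)-e_j|\le CM^{3/2}\varepsilon+D(W)/n$. Substituting this into Lemma~\ref{lem:upper} proves the theorem. \qed

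\subsection{The Proof of Theorem \ref{thm:weights}}

We have $D\le M+\max_{S\subseteq[M]}\sum_{j\in S}(N_j-n)$. Each of these sums is a centered binomial variable with at most $m$ trials. By Hoeffding's inequality, it exceeds $\sqrt{m(M+t)}$ with probability at most $e^{-2(M+t)}$. A union bound over $S$ gives
\begin{equation}\label{eq:counts}
\PP\big(D^2>4m(M+t)\big)\le e^{-t},\qquad t\ge0 .
\end{equation}
The same proof applies when the $m$ types are independent and uniform. Thus $\EE\max_kD(W\uk)^2\le Cm(M+\log K)$, and Theorem~\ref{thm:any} gives the upper bound.

For the lower bound, use the pair from \eqref{eq:pair}. Since $m\ge2M+\log K$, it satisfies $\EE\Delta\ge c\sqrt{m(M+\log K)}\ge cM$. Let $A\ge6$. With equal weights, $G(1/(An))$ is the sum of $N\one\{N\ge An\}$ over the $2M$ counts $N$ of the pair. Given $U$, each count has mean and variance at most $3n$, so
\[
N\one\{N\ge An\}\le\frac{4(N-\EE[N\mid U])^2}{An},\qquad \EE G\Big(\frac1{An}\Big)\le\frac{24M}A .
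\]
For a large absolute constant $A$, the last bound is at most $\frac12\EE\Delta$. Then \eqref{eq:jensen} gives $\sqrt{d\,\EE P_K}\ge\EE\Delta/(18An)$, which is the claim. \qed

\subsection{The Proof of Theorem \ref{thm:gibbs}}\label{app:gibbs}

Put $T=md/\beta=d^{-1/3}m^{-2/3}\in[1/m,1]$ and $\Lambda=\log(Rm)$. Use the variables $\theta_i=mw_i$, and let $\nu$ be the uniform law on the ball of radius $R$. Write $\phi_\theta(x)=\sigma(\theta\cdot x)$, so that $\|\phi_\theta-\phi_{\theta'}\|\le|\theta-\theta'|$. Then
\[
f_W=\frac1m\sum_i\phi_{\theta_i},\qquad\Pi_\beta\propto\exp\Big(-\frac mT\|f_W-f^*\|^2\Big)\nu^{\otimes m}.
\]

\paragraph*{The mean-field measure.}
The functional
\[
g\mapsto\|g\|^2+2\langle g,f^*\rangle+T\log\int e^{-2\langle g,\phi_\theta\rangle/T}d\nu(\theta)
\]
is differentiable and strongly convex on $L^2(\mathcal N(0,I_d))$. Let $g$ be its unique minimizer, and let $\mu$ be the probability measure proportional to $e^{-2\langle g,\phi_\theta\rangle/T}\nu$. The first-order condition is $g=f_\mu-f^*$. By uniqueness, $g$ and $\mu$ are invariant under permutations of the first $M$ coordinates. Under $\mu$, the type $j(\theta)$ is therefore uniform and independent of $|\theta|$. Expanding the square around $f_\mu$ gives
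\begin{equation}\label{eq:density}
\frac{d\Pi_\beta}{d\mu^{\otimes m}}=\frac1Z\exp\Big(-\frac mT\|f_W-f_\mu\|^2\Big),
\end{equation}
where $Z\le1$ is the normalizing constant.

Let $\mathcal F(\mu')=\|f_{\mu'}-f^*\|^2+T\,\KL(\mu'\,\|\,\nu)$. The same expansion gives
\[
\mathcal F(\mu')-\mathcal F(\mu)=\|f_{\mu'}-f_\mu\|^2+T\,\KL(\mu'\,\|\,\mu)\ge0 .
\]
Take $\mu'$ to be the equal mixture of the uniform laws on the balls of radius $\sqrt T$ around $Me_1,\dots,Me_M$. Then $\|f_{\mu'}-f^*\|^2\le T$ and $d\mu'/d\nu\le(R/\sqrt T)^d$. Hence
\begin{equation}\label{eq:bias}
\|g\|^2\le\mathcal F(\mu')\le2Td\Lambda .
\end{equation}

\paragraph*{The normalizing constant.}
In this step the $\theta_i$ are independent with law $\mu$. Put $\xi_\theta=\phi_\theta-|\theta|\phi_{e_{j(\theta)}}$. Then $\|\xi_\theta\|\le\big|\theta-|\theta|e_{j(\theta)}\big|\le2R$. By Lemma~\ref{lem:stable} and \eqref{eq:bias},
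\[
v:=\EE\|\xi_\theta\|^2\le R\,\cI\big[|u-e_{j(u)}|^2\big]\le CRM^{3/2}\sqrt{Td\Lambda}.
\]
Let $a=\EE|\theta|$ and $\Sigma_j=\sum_{i:j(\theta_i)=j}|\theta_i|$. We have
\begin{equation}\label{eq:split}
m(f_W-f_\mu)=\sum_j(\Sigma_j-na)\phi_{e_j}+\sum_i(\xi_{\theta_i}-\EE\xi_\theta).
\end{equation}
We show that both sums are small on an event of probability at least $\frac12(m+1)^{-2M}$.

Consider the first sum. The balanced vector $q$ is a mode of the multinomial law, so $\PP(N=q)\ge(m+1)^{-M}$. Given $N=q$, the $\Sigma_j$ are independent, and $\Sigma_j$ is a sum of $q_j$ i.i.d.\ variables in $[0,R]$ with mean $a$. Let $s\le R\sqrt m$ be its standard deviation. If $s<8R$, Chebyshev's inequality gives $|\Sigma_j-q_ja|\le16R$ with probability at least $3/4$. If $s\ge8R$, the Berry--Esseen theorem bounds the error of the normal approximation to the distribution function by $R/s$. In that case $|\Sigma_j-q_ja|\le8R$ with probability at least
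\[
\frac{16R}s\cdot\frac{e^{-1/2}}{\sqrt{2\pi}}-\frac{2R}s\ge\frac Rs\ge\frac1{m+1}.
\]
So, with probability at least $(m+1)^{-2M}$, we have $|\Sigma_j-na|\le17R$ for all $j$. The first sum in \eqref{eq:split} then has norm at most $17MR$.

For the second sum we use Bernstein's inequality in a separable Hilbert space \citep{pinelis}. If $X_i$ are independent and centered, with $\|X_i\|\le b$ and $\sum_i\EE\|X_i\|^2\le w$, then
\[
\PP\Big(\Big\|\sum_iX_i\Big\|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2w+2by/3}\Big).
\]
Take $b=4R$ and $w=mv$. Outside an event of probability $\frac12(m+1)^{-2M}$, the second sum has squared norm at most $C(mvM\Lambda+R^2M^2\Lambda^2)$.

The two bounds hold together with probability at least $\frac12(m+1)^{-2M}$. Restricting the integral that defines $Z$ to this event, and using $mT\ge1$ and $M\le R$, we obtain
\begin{equation}\label{eq:Z}
\log\frac1Z\le CM\Lambda+\frac{C(mvM\Lambda+R^2M^2\Lambda^2)}{mT}\le CR^4\Lambda^2\sqrt{d/T}.
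\end{equation}

\paragraph*{Conclusion.}
Let $t=\log(2K/\delta)$ and $y=t+\log(1/Z)$. By \eqref{eq:density}, and by \eqref{eq:counts} applied under $\mu^{\otimes m}$,
\[
\Pi_\beta\big(\|f_W-f_\mu\|^2>Ty/m\big)\le e^{-t},\qquad\Pi_\beta\big(D^2>4m(M+y)\big)\le e^{-t}.
\]
With probability at least $1-\delta$, neither event occurs for any of the $K$ networks. Theorem~\ref{thm:any}, \eqref{eq:bias} and \eqref{eq:Z} then give
\[
dH_K\le CM^3\Big(\|g\|^2+\frac{Ty}m\Big)+\frac{8M^2(M+y)}m\le CR^7\left[\Lambda^2\Big(Td+\frac{\sqrt{d/T}}m\Big)+\frac tm\right].
\]
Both $Td$ and $\sqrt{d/T}/m$ equal $(d/m)^{2/3}$. \qed

\end{document}
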